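\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\bar\Phi}
\newcommand{\eps}{\varepsilon}
\newcommand{\FCP}{\mathrm{FCP}}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\lo}{\underline{\mu}}

\title{Inference on effect size after multiple hypothesis testing\\ when the correlations are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact conditional inference after a multiple test requires the correlations between the estimated effects and the values of all insignificant estimates. We show that control of the false coverage rate requires neither. We study intervals whose lower limit treats a significant $t$-statistic as a normal variable truncated at the realised critical value, and whose upper limit is the conventional one. After the Benjamini--Hochberg, Benjamini--Yekutieli, Holm, Hochberg or Bonferroni procedure, their false coverage rate at nominal level $\alpha$ is at most $C\alpha\log^4(1/\alpha)$. The bound is uniform over the number of jointly Gaussian statistics, their means and their correlations, and some power of the logarithm is unavoidable. Effects that clear the critical value by one standard error therefore receive valid intervals whose length does not grow with the number of tests. The choice of test matters: after the step-down version of the Benjamini--Hochberg procedure, the worst-case false coverage rate equals one at every nominal level. The proof applies Gaussian isoperimetry inside convex stopping sets.
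\end{abstract}

\section{Introduction}

A study that estimates many effects usually screens them with a multiple test and then interprets the sizes of those that pass. These estimates are subject to selection bias. Dzemski, Okui and Wang (2025, henceforth DOW) show how to correct for it exactly when the estimates are jointly Gaussian and significance is determined by a step-up or step-down rule. They find that correlation between the estimates can change both the size and the sign of the correction.

Their method needs the covariance matrix and every insignificant estimate. A reader who wants to correct a published table rarely has either, and DOW point out that hidden insignificant results lie outside their framework. A common shortcut ignores the other estimates and treats each significant $t$-statistic as a normal variable truncated at the critical value. For a step-up test with independent statistics, this is exact. With correlated statistics, both the critical value and the number of discoveries depend on the estimation error that is being corrected.

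This paper determines, up to a logarithmic factor, how wrong the shortcut can be. We measure error by the false coverage rate (FCR), the expected share of significant effects whose intervals miss the truth. Our main result bounds the FCR by $C\alpha\log^4(1/\alpha)$ for a class of tests that includes the Benjamini--Hochberg (BH) and Holm procedures. The constant $C$ is universal. One adjustment of the nominal level thus gives valid intervals for every number of hypotheses, every configuration of effects and every correlation matrix. For a fixed critical value, we obtain explicit constants, validity conditional on making a discovery, and joint coverage.

The difficulty is that the number of discoveries is random. A bound for a prespecified number of selected effects, combined over the possible orders of magnitude of that number, loses a factor that grows with the number of hypotheses. This loss can be real. If the BH critical values are applied in step-down order, the worst-case FCR is one, however small the nominal level. The main theorem therefore has to use the way in which a step-up test stops.

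\paragraph*{Relation to the literature}
Benjamini and Yekutieli (2005) introduced the FCR. Their intervals use level $\alpha R/m$ when $R$ out of $m$ effects are selected, so their length diverges as $R/m\to0$, even for very large effects. Univariate truncated-normal intervals are due to Zhong and Prentice (2008) and Weinstein, Fithian and Benjamini (2013), among others. Rosenblatt and Benjamini (2014) apply them to correlated imaging data, and Reid, Taylor and Tibshirani (2017) treat BH selection with independent statistics. With known covariance, the polyhedral method of Lee et al.\ (2016), on which DOW build, gives conditional coverage and hence FCR control (Fithian, Sun and Taylor, 2017). Zrnic and Fithian (2024) and Shi and Barber (2026) shorten simultaneous intervals by inspecting the unselected estimates. The latter allow unknown correlations and consider the single largest estimate.

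The closest work concerns testing. Gaussian dependence can inflate the false discovery rate of the BH procedure by an unbounded factor (Lei, 2026). Wei (2026), answering a question of Su (2018), proves that at level $q$ this rate is nevertheless $O(q\log(1/q))$. We use his Simes inequality for effects of the wrong sign. The device of stopping at the first exit from convex sublevel sets of a soft-thresholded Fisher statistic is also in his paper. His argument concerns the true nulls, for which these sets are symmetric and expected exceedance counts are proportional to the BH boundary. Both properties fail for nonzero effects, which are our subject. Lemmas~\ref{lem:excess} and~\ref{lem:max} replace them.

\paragraph*{Organisation of the paper}
Section~\ref{sec:setup} defines the intervals and states the main results. Section~\ref{sec:discussion} discusses length, selection bias and the limits of the approach. Section~\ref{sec:conclusion} concludes. Proofs are collected in the appendices.

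\section{Setup and procedures}\label{sec:setup}

\subsection{Effect parameters and significance testing}

Let $X\sim N(\mu,\Omega)$ be a vector of $m$ $t$-statistics with known standard errors, so that $\mu_s$ is the $s$th effect in units of its standard error. The correlation matrix $\Omega$ is unknown and may be singular. Write $\eps=X-\mu$, $\Q=1-\Phi$, $z_\alpha=\Q^{-1}(\alpha)$ and $N(y)=\#\{s:X_s\ge y\}$. The significant effects are
\[
\hat S=\{s:X_s\ge\hat c\},\qquad R=|\hat S|,
\]
where the cutoff $\hat c$ may depend on the data.

Given critical values $\bar x_1\ge\dots\ge\bar x_m\ge0$, the step-up rule takes $R$ to be the largest $k$ with $N(\bar x_k)\ge k$. The step-down rule takes the largest $k$ with $N(\bar x_i)\ge i$ for all $i\le k$. In both cases $\hat c=\bar x_R$, and nothing is selected if there is no such $k$. For a level $q\le1/2$, we call the following five procedures \emph{standard}.
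\begin{center}
\begin{tabular}{lll}
\hline
Procedure & $\Q(\bar x_k)$ & Rule\\
\hline
Bonferroni & $q/m$ & either\\
Holm (1979) & $q/(m+1-k)$ & step-down\\
Hochberg (1988) & $q/(m+1-k)$ & step-up\\
Benjamini and Hochberg (1995) & $qk/m$ & step-up\\
Benjamini and Yekutieli (2001) & $qk/(m\sum_{i\le m}1/i)$ & step-up\\
\hline
\end{tabular}
\end{center}
Our main result holds for a larger class.

\begin{assumption}\label{as:rule}
There are constants $0<\beta_1\le\dots\le\beta_m\le1/2$, with $\beta_1\le1/m$ and $\beta_k/k$ nonincreasing, such that almost surely $\hat c\ge0$ and
\begin{enumerate}
\item[(i)] $N(\Q^{-1}(\beta_k))<k$ for all $R<k\le m$;
\item[(ii)] $\beta_R\le\Q(\hat c)\le2\beta_R$ whenever $1\le R\le m/4$.
\end{enumerate}
\end{assumption}

The first three standard procedures satisfy the assumption with $\beta_k=q/m$, and the last two with $\beta_k=\Q(\bar x_k)$. So does the BH procedure at any data-dependent level in $[q,2q]$, for $q\le1/4$.

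Two-sided tests need no separate treatment. They select coordinates of the Gaussian vector $(X,-X)$, and the two-sided standard procedures satisfy Assumption~\ref{as:rule} in dimension $2m$. An interval for $-\mu_s$ is then reflected to give one for $\mu_s$.

\subsection{Inference on significant effects}

For $s\in\hat S$ and a one-sided nominal level $\alpha$, define
\[
\lo_s(\alpha)=\sup\left\{u\in\mathbb R:\frac{\Q(X_s-u)}{\Q(\hat c-u)}<\alpha\right\},
\qquad
\mathrm{CI}_\alpha(s)=\bigl[\lo_s(\alpha),\,X_s+z_\alpha\bigr],
\]
with $\sup\emptyset=-\infty$. The interval depends only on $X_s$ and $\hat c$. The ratio is increasing in $u$ when $X_s>\hat c$, so
\begin{equation}\label{eq:miss}
\mu_s<\lo_s(\alpha)\quad\Longleftrightarrow\quad\Q(\eps_s)<\alpha\,\Q(\hat c-\mu_s).
\end{equation}
After a one-sided step-up test, $\lo_s(\alpha)$ is the lower limit of DOW computed as if $\Omega$ were the identity. The false coverage proportion and rate are
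\[
\FCP=\frac{\#\{s\in\hat S:\mu_s\notin\mathrm{CI}_\alpha(s)\}}{\max(R,1)},\qquad\FCR=\E[\FCP].
\]

\begin{theorem}[Validity under unknown correlation]\label{thm:main}
There is a universal constant $C$ such that, for all $m$, $\mu$ and $\Omega$, every rule satisfying Assumption~\ref{as:rule} and every $\alpha\in(0,0.1]$,
\[
\FCR\le C\alpha\log^4(1/\alpha).
\]
\end{theorem}

Any target FCR of $\alpha_0$ can therefore be guaranteed by a nominal level $\alpha$ that depends on $\alpha_0$ alone and satisfies $z_\alpha/z_{\alpha_0}\to1$ as $\alpha_0\to0$. The logarithmic factor cannot be removed.

\begin{proposition}[Necessity of a logarithmic factor]\label{prop:log}
Fix a standard procedure, its level $q$, and $\kappa\in(0,1/2)$. For all sufficiently small $\alpha$, $\sup_{m,\mu,\Omega}\FCR\ge\alpha\log^\kappa(1/\alpha)$.
\end{proposition}

\subsection{Fixed critical values and joint coverage}

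When the cutoff is fixed, as under the Bonferroni procedure or a conventional significance threshold, the constants are small enough to use. The guarantee also survives a publication filter that discards studies without a significant result.

\begin{theorem}[Validity conditional on a discovery]\label{thm:fixed}
Let $\hat c=c$ be any constant. For all $m$, $\mu$, $\Omega$ and $\alpha\in(0,0.1]$,
\begin{align}
\E[\FCP\mid\hat S\ne\emptyset]&\le e\alpha\log^2(e/\alpha),\label{eq:fixed}\\
P\bigl(\mu_s<\lo_s(\alpha/R)\text{ for some }s\in\hat S\mid\hat S\ne\emptyset\bigr)&\le11\alpha\log^2(e/\alpha).\label{eq:joint}
\end{align}
\end{theorem}

For example, $\alpha=0.0002$ makes the bound in \eqref{eq:fixed} smaller than $5\%$. A highly significant effect then receives approximately the interval $X_s\pm3.54$, however many tests were run.

Inequality \eqref{eq:joint} concerns a Bonferroni correction for the significant effects only. DOW use this correction with known covariance, and Ellis, Pecanka and Goeman (2020) study it for testing. The inequality extends to stepwise procedures that control the family-wise error rate.

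\begin{corollary}[Joint coverage]\label{cor:holm}
After the Holm or Hochberg procedure, for all $m$, $\mu$, $\Omega$ and $\alpha\in(0,0.05]$,
\[
P\bigl(\mu_s\ge\lo_s(\alpha/R)\text{ for all }s\in\hat S\bigr)\ge1-23\alpha\log^2(e/\alpha).
\]
\end{corollary}

\section{Discussion and extensions}\label{sec:discussion}

\subsection{Relationship with unconditional inference}

Inequality \eqref{eq:tilt} in the appendix gives
\[
X_s-\lo_s(\alpha)\le\frac t2+\frac{\log(1/\alpha)}t\qquad\text{for every }0<t\le X_s-\hat c.
\]
The length of $\mathrm{CI}_\alpha(s)$ is thus governed by the margin $X_s-\hat c$. As the margin grows, the interval approaches $X_s\pm z_\alpha$. By comparison, the convergence theorem of DOW for two-sided tests excludes correlation with any insignificant effect.

For small margins the interval is long. If $m$ is known, the lower limit can be raised to $\max\{\lo_s(\alpha),X_s-z_{\alpha R/m}\}$. The resulting interval always lies within that of Benjamini and Yekutieli (2005) at the same nominal level, and Step~2 of the proof shows that Theorem~\ref{thm:main} continues to hold.

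The theorem also bounds the error of the uncorrected estimates.

\begin{corollary}[Size of the winner's curse]\label{cor:risk}
There is a universal constant $C$ such that, under Assumption~\ref{as:rule},
\[
\E\left[\frac1{\max(R,1)}\sum_{s\in\hat S}\min\{1,X_s-\hat c\}^2\,(X_s-\mu_s)^2\right]\le C.
\]
\end{corollary}

On average over the discoveries, a winner's curse that grows with $m$ is confined to the marginally significant effects.

\subsection{Step-up versus step-down testing}

The direction in which the critical values are applied is essential.

\begin{theorem}[Failure after step-down testing]\label{thm:down}
Consider the step-down rule with $\Q(\bar x_k)=qk/m$. For all $W>0$ and $\delta\in(0,1)$ there are $m$, $\mu$ and $\Omega$ such that, with probability at least $1-\delta$, we have $R\ge1$ and at least $(1-\delta)R$ significant effects satisfy
\[
\mu_s>\hat c+W\qquad\text{and}\qquad X_s-\mu_s>W.
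\]
In particular, $\sup_{m,\mu,\Omega}\FCR=1$ for every $\alpha$.
\end{theorem}

After this procedure, almost all discoveries can be both highly significant and overestimated by an arbitrary amount. No lower limit whose distance from $X_s$ stays bounded for large margins can be valid.

The reason is that a step-down test stops at its first failure. Negative correlation can make the failure occur just after a large group of overestimated effects has been admitted. A step-up test instead scans from large sets to small ones and stops at its first success. A group of overestimated effects would have stopped this scan soon afterwards even if its errors had been much smaller, and smaller errors are far more likely. Hence the scan rarely stops at a badly overestimated group. Lemma~\ref{lem:excess} makes this comparison of probabilities valid conditional on a convex version of the event that the scan has not yet stopped.

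\subsection{Choice of selection event}

Coverage conditional on $\hat S=S$ cannot be obtained from the significant statistics alone. Take a fixed cutoff $c<a<b$ and set $X_2=c+a-X_1$ and $X_3=c-b+X_1$. Then $\hat S=\{1\}$ is the event $a<X_1<b$. Unreported results can therefore confine $X_1$ to any short interval, whatever the value of $\mu_1$.

DOW suggest another way to set the insignificant results aside, which is to condition on $\hat S\supseteq S$. The corresponding lower limit inverts the upper tail probability of $X_s$ given this event and $X-\Omega_{\bullet,s}X_s$. It is exact for a set $S$ fixed in advance. In their applications $S$ is the observed significant set, a case that their theorems do not address.

\begin{proposition}[Conditioning on the observed discoveries only]\label{prop:superset}
For every one-sided standard procedure and every $\alpha\in(0,1)$, the lower limits that condition on $\hat S\supseteq S$, computed with the true $\Omega$ and the observed $S$, have worst-case FCR equal to one.
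\end{proposition}

Discarding the insignificant results while using the correlations can thus fail completely. By Theorem~\ref{thm:main}, discarding both costs only a logarithmic factor.

\section{Conclusion}\label{sec:conclusion}

After the standard multiple testing procedures, the significant $t$-statistics and the realised cutoff suffice for inference on effect size with FCR control under every Gaussian correlation structure.

Some questions remain open. Our bounds place the optimal power of the logarithm between $1/2$ and $4$, and the constant that our proof gives for Theorem~\ref{thm:main} is too large for practical calibration. We assume exact normality and known standard errors. Resampling-based step-down procedures need not satisfy Assumption~\ref{as:rule}, and Theorem~\ref{thm:down} shows that an extension to them cannot be taken for granted.

\appendix

\section{Proofs of results in the main text}

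Throughout, $C$ denotes a universal constant whose value may change, and $\ell=\log(1/\alpha)$. We write $\E[Y;A]$ for $\E[Y\mathbf 1_A]$. The function $\Lambda=-\log\Q$ is increasing and convex, and $x\le\Lambda'(x)\le x+1/x$ for $x>0$. Convexity implies
\begin{equation}\label{eq:ratio}
\frac{\Q(y'-u)}{\Q(y-u)}\le\frac{\Q(y')}{\Q(y)}\qquad(y'\le y,\ u\ge0).
\end{equation}
Integrating $\phi(v)=\phi(v-t)e^{-tv+t^2/2}$ over $v>x$ gives
\begin{equation}\label{eq:tilt}
\Q(x)\le e^{-tx+t^2/2}\,\Q(x-t)\qquad(t\ge0).
\end{equation}

Represent $\eps_s=v_s'G$, where $G\sim N(0,I_m)$ and the $v_s$ are unit vectors, and identify events with sets of values of $G$. Each $\eps_s$ is linear and $1$-Lipschitz in $G$. We use two known results.

\emph{Isoperimetry} (Bakry and Ledoux, 1996; see also Bobkov, 2003). Let $K\subseteq\mathbb R^m$ be closed and convex with $P(K)>0$. Let $A$ be a Borel set and $A^t$ its open Euclidean $t$-neighbourhood, $t>0$. Then
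\begin{equation}\label{eq:iso}
P(A^t\mid K)\ge\Psi_t\bigl(P(A\mid K)\bigr),\qquad\Psi_t(p)=\Phi(\Phi^{-1}(p)+t).
\end{equation}
The function $\Psi_t$ is increasing and concave on $[0,1]$, with $\Psi_t(0)=0$ and $\Psi_t(\Q(w))=\Q(w-t)$. In particular, $\Psi_t(ap)\ge a\Psi_t(p)$ for $a\in[0,1]$.

\emph{Gaussian Simes inequality} (Wei, 2026, Corollary 3.2). Let $p_{(1)}\le\dots\le p_{(m)}$ be the ordered values of $\Q(\eps_s)$ and let $\mathsf S=\min_k mp_{(k)}/k$. For every $\Omega$ and $t>0$,
\begin{equation}\label{eq:simes}
P(\mathsf S\le t)\le2et.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:miss}, any miss implies $|\eps_s|>z_\alpha$. The event $R>m/4$ therefore contributes at most $8\alpha$ to the FCR. In the remaining steps we bound the FCP on the event $1\le R\le m/4$.

\emph{Step 1: dyadic cutoffs.} For $j\ge0$ put $y_j=\Q^{-1}(\beta_{\min(2^j,m)})$, and let $I=\lceil\log_2\max(R,1)\rceil$. Then
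\begin{equation}\label{eq:levels}
\Q(y_j)\le\Q(y_{j+1})\le2\Q(y_j)\quad(j\ge0),\qquad N(y_j)\le2^j\quad(j\ge I).
\end{equation}
The last inequality is trivial if $2^j\ge m$, and otherwise follows from Assumption~\ref{as:rule}(i) with $k=2^j+1$. When $1\le R\le m/4$, we have $R\le2^I<2R$, so Assumption~\ref{as:rule}(ii) gives
\begin{equation}\label{eq:near}
\tfrac12\Q(y_I)\le\Q(\hat c)\le2\Q(y_I).
\end{equation}

\emph{Step 2: lower limits for negative effects.} If $\mu_s<0$, a miss in \eqref{eq:miss} implies $\Q(\eps_s)<2\alpha\beta_R\le2\alpha R/m$. We argue as in Su (2018). If $V\ge1$ significant effects satisfy $\Q(\eps_s)<2\alpha R/m$, then $\mathsf S\le2\alpha R/V$. Hence $V/R\le\min(1,2\alpha/\mathsf S)$. By \eqref{eq:simes}, the expectation of this bound is at most
\[
\int_0^1\min(1,4e\alpha/x)\,dx\le C\alpha\ell.
\]

\emph{Step 3: lower limits for nonnegative effects.} Apply Lemma~\ref{lem:max} to the coordinates with $\mu_s\ge0$, with $\pi_{s,j}=\Q(y_j-\mu_s)$. Its conditions follow from \eqref{eq:ratio} and \eqref{eq:levels}, since $V_j(0)\le N(y_j)$. By \eqref{eq:ratio} and \eqref{eq:near}, $\Q(\hat c-\mu_s)\le2\pi_{s,I}$. With $L=\lfloor\log_2(1/(2\alpha))\rfloor$, there are thus at most $V_I(L)$ misses. Since $2^I<2R$, they contribute at most
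\[
2\,\E\min\{1,2^{-I}V_I(L)\}\le CL^42^{-L}\le C\alpha\ell^4.
\]

\emph{Step 4: upper limits.} Write $z=z_\alpha\ge1$, and let $\FCP^+$ be the share of significant effects with $\eps_s<-z$. For a nonrandom $y$, put $H(y)=\{s:\mu_s>y+z\}$. Let $B(y)$ be the share of $H(y)$ with $\eps_s<-z+1/z$, taken to be zero if $H(y)$ is empty. Then
\[
\E B(y)\le\Q(z-1/z)\le\alpha e^{\Lambda'(z)/z}\le e^2\alpha.
\]
If $\hat c\ge y$, every miss of an upper limit belongs to $H(y)$ and is counted in $B(y)$. If also $\hat c\le y+1/z$, the members of $H(y)$ not counted in $B(y)$ are significant, and their upper limits hold. Therefore
\begin{equation}\label{eq:window}
\FCP^+\le B(y)\qquad\text{when }y\le\hat c\le y+1/z.
\end{equation}
Set $n=\lceil\log_2(2/\alpha)\rceil$ and $T=(n+2)z$. The interval $[0,T+1]$ is covered by at most $C\ell^2$ windows of length $1/z$. By \eqref{eq:window}, the event $\hat c\le T+1$ contributes at most $C\alpha\ell^2$.

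Suppose that $\hat c>T+1$. Since $\Lambda'\ge T$ on $[T,\infty)$, \eqref{eq:near} implies $y_I\ge T$ and $|\hat c-y_I|\le1/T$. Let $j^*$ be the largest $j$ with $y_j\ge T$ and $|H(y_j-1/T)|>\alpha2^j$. This index is nonrandom. If it does not exist or if $I>j^*$, then
\[
\FCP^+\le|H(y_I-1/T)|/R\le2\alpha.
\]
Otherwise put $y^*=y_{j^*}-1/T$. By \eqref{eq:levels}, $y_{j^*}\le y_j\le y_{j^*}+n/T$ for all $j\ge0$ with $j^*-n\le j\le j^*$. If $j^*-n\le I\le j^*$, it follows that $\hat c\in[y^*,y^*+1/z]$, and \eqref{eq:window} applies. If $I<j^*-n$, then
\[
N(y^*+1/z)\le N(y_{j^*-n})\le2^{j^*-n}<|H(y^*)|/2,
\]
which forces $B(y^*)>1/2$. In both cases $\FCP^+\le2B(y^*)$. The event $\hat c>T+1$ thus contributes at most $C\alpha$. Adding the contributions completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Take $m=\lceil3\ell^\kappa\rceil$, $\mu_s=\bar x_1$ for all $s$, and $\Omega_{hs}=-1/(m-1)$ for $h\ne s$. Let $A_s$ be the event that $\eps_s>z_{\alpha/2}$ and $X_h<0$ for all $h\ne s$. These events are disjoint. On $A_s$ we have $\hat S=\{s\}$ and $\hat c=\mu_s$, so $\FCP=1$ by \eqref{eq:miss}.

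Given any value $\eps_s>z_{\alpha/2}$, each other $X_h$ is normal with variance at most one and mean at most $\bar x_1-z_{\alpha/2}/(m-1)$. Here $\bar x_1=O(\sqrt{\log\ell})$, while $z_{\alpha/2}/(m-1)$ has order $\ell^{1/2-\kappa}$. A union bound gives $P(A_s)=(1-o(1))\alpha/2$. Hence $\FCR\ge(1-o(1))m\alpha/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Define
\[
\pi_s=\Q(c-\mu_s),\qquad U_s=\Q(\eps_s)/\pi_s,\qquad Y_b=\sum_s\bigl(\log(b/U_s)\bigr)_+,\qquad Z=Y_1.
\]
The function $Z$ is convex in $G$, and $\{Z>0\}=\{\hat S\ne\emptyset\}$ almost surely. Denote the probability of this event by $p$.

Let $K$ be closed and convex with $P(K)>0$, and let $b,u\in(0,1)$. The half-space $\{U_s<u\}$ is the $t$-neighbourhood of $\{U_s<bu\}$, where $\Psi_t(bu\pi_s)=u\pi_s$. Since $P(\{U_s<bu\}\cap K)\le bu\pi_s$, inequality \eqref{eq:iso} and concavity give
\[
P(U_s<u\mid K)\ge\Psi_t\bigl(P(\{U_s<bu\}\cap K)\bigr)\ge b^{-1}P(\{U_s<bu\}\cap K).
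\]
Integrating against $du/u$ and summing over $s$ yields
\begin{equation}\label{eq:linear}
\E[Y_b;K]\le b\,\E[Z\mid K].
\end{equation}

Let $F$ be the distribution function of $Z$, let $x_0=\min\{x\ge0:F(x)\ge\alpha\}$, and put $A=\{Z\ge x_0,\ Z>0\}$. Then
\begin{equation}\label{eq:discard}
P(0<Z<x_0)\le(\alpha-F(0))_+\le\alpha p.
\end{equation}
By Tonelli's theorem and the quantile representation of $Z$,
\[
\Gamma:=\int_{x_0}^\infty\frac{\E[Z\mid Z\le x]}{x^2}\,dx
\le\E\frac{\mathbf 1\{Z>0\}}{\max(F(Z),\alpha)}
\le\int_{1-p}^1\frac{du}{\max(u,\alpha)}\le(\ell+1)p.
\]
The last step holds because the integrand is nonincreasing and has integral $\ell+1$ over $[0,1]$. Writing $1/Z=\int_Z^\infty x^{-2}dx$ and applying \eqref{eq:linear} with $K=\{Z\le x\}$, we obtain
\begin{equation}\label{eq:YZ}
\E[Y_{e\alpha}/Z;A]\le e\alpha\Gamma.
\end{equation}

Let $V=\#\{s:U_s<\alpha\}$ be the number of lower limits that miss. We have $V\le\min(R,Y_{e\alpha})$ and $Z\le(\ell-1)R+Y_{e\alpha}$. These inequalities imply $V/R\le\ell Y_{e\alpha}/Z$ when $Z>0$. By \eqref{eq:discard} and \eqref{eq:YZ}, the lower limits contribute at most $\alpha\{1+e\ell(\ell+1)\}p$ to the FCR.

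As in \eqref{eq:window}, $\FCP^+$ is at most the share of $H=\{s:\mu_s>c+z_\alpha\}$ with $\eps_s<-z_\alpha$. If $H$ is empty, no upper limit misses. Otherwise $p\ge1/2$, so $\E[\FCP^+]\le\alpha\le2\alpha p$. This proves \eqref{eq:fixed}, because $3+e\ell(\ell+1)\le e(\ell+1)^2$.

For \eqref{eq:joint}, suppose that $U_s<\alpha/R$ for some $s\in\hat S$. Then $Z>\ell$. If $Z>\ell R$, we have $\ell Y_{e\alpha}/Z>1$. If $Z\le\ell R$, we have $U_s<\alpha\ell/Z$, so that $Y_{b(x)}\ge1$ for $x\in[Z,eZ]$, where $b(x)=e^2\alpha\ell/x$. The indicator of the event in \eqref{eq:joint} is therefore at most
\[
\frac{\ell Y_{e\alpha}}Z+\int_{\max(Z,\ell)}^\infty Y_{b(x)}\,\frac{dx}x.
\]
Note that $b(x)<1$ for $x\ge\ell$. By \eqref{eq:linear} and \eqref{eq:YZ}, the expectation of the display over $A$ is at most $(e+e^2)\alpha\ell\Gamma$. Adding \eqref{eq:discard} and dividing by $p$ gives \eqref{eq:joint}.
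\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holm}]
Suppose that $\mu_s<\lo_s(\alpha/R)$. If $R>m/4$ or $\mu_s<0$, then \eqref{eq:miss} and Assumption~\ref{as:rule}(ii) with $\beta_k=q/m$ give $\Q(\eps_s)<4\alpha/m$. The probability that this happens for some $s$ is at most $4\alpha$. Otherwise \eqref{eq:ratio} gives $\Q(\eps_s)<(2\alpha/R)\Q(\bar x_1-\mu_s)$. Then $X_s>\bar x_1$ and $1\le N(\bar x_1)\le R$, so the event in \eqref{eq:joint} occurs for the cutoff $\bar x_1$ and level $2\alpha$. The total probability is at most $4\alpha+22\alpha\log^2(e/\alpha)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:risk}]
Let $t_s=\min\{1,X_s-\hat c\}$, $u\ge3$ and $\alpha=e^{1/2-u}<0.1$. If $t_s\eps_s>u$, the lower limit misses by \eqref{eq:miss} and \eqref{eq:tilt}. If $t_s\eps_s<-u$, the upper limit misses, because $\Q(u)\le\alpha$. By Theorem~\ref{thm:main}, the expected share of significant effects with $t_s|\eps_s|>u$ is at most $Cu^4e^{-u}$. Integrate against $2u\,du$.
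\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:down}]
Let $\xi_1,\dots,\xi_n$ be independent standard normals. Choose first $n$ and then $D>W$ so that, with probability at least $1-\delta$, all $|\xi_i|\le D$ and some $\xi_i>W$. Put $g_i=\lfloor m^{i/n}\rfloor$ and $k_i=\lfloor m^{(i-1/2)/n}\rfloor$. If $\log k/\log m\to a\in[0,1]$, then $\bar x_k/\sqrt{2\log m}\to\sqrt{1-a}$. We can therefore take $m$ so large that
\[
g_{i-1}\le\delta k_i\qquad\text{and}\qquad\bar x_{g_i}+2D<\bar x_{k_i+1}\qquad(i=1,\dots,n).
\]
Define $X_1=\bar x_1+D+\xi_1$ and, for $i=1,\dots,n$,
\[
X_k=\begin{cases}
\bar x_{g_{i-1}}+D+\xi_i,&g_{i-1}<k\le k_i,\\
\bar x_k+W-\xi_i,&k_i<k\le g_i.
\end{cases}
\]
On the event above, let $i$ be the first index with $\xi_i>W$. Then $X_k\ge\bar x_k$ for all $k\le k_i$, and $X_k<\bar x_{k_i+1}$ for all $k>k_i$. The step-down rule selects $\{1,\dots,k_i\}$, with $\hat c=\bar x_{k_i}$. The indices $g_{i-1}<k\le k_i$ make up a share of at least $1-\delta$ of this set, and each has $\mu_k\ge\hat c+D$ and $\eps_k>W$. If $\Q(W)<\alpha/2$, all their lower limits miss by \eqref{eq:miss}.
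\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:superset}]
Let $\xi\sim N(0,1)$, $D>0$, $n=\lfloor\sqrt m\rfloor$, $m'=m-n$ and $a_i=-D+2Di/n$. Set
\[
X_s=\bar x_1+2D-\xi\quad(s\le m'),\qquad X_{m'+i}=\bar x_{m'+i}-a_i+\xi\quad(1\le i\le n).
\]
For $\xi\le2D$, both the step-up and the step-down rule select $\{1,\dots,m'+r\}$, where $r=\#\{i:a_i\le\xi\}$. Suppose that we observe $\xi\in[a_1,D]$, and let $S$ be the selected set. For $s\le m'$, the vector $X-\Omega_{\bullet,s}X_s$ is nonrandom. The conditioning event $\hat S\supseteq S$ holds for all values of the factor in $[a_r,2D]$ and for none below $a_r$. At the true mean, the conditional upper tail probability of $X_s$ is thus at most
\[
\frac{\Phi(\xi)-\Phi(a_r)}{\Phi(2D)-\Phi(a_r)}\le\frac{2D/n}{\Phi(2D)-\Phi(D)}.
\]
For large $m$ this is below $\alpha$, so all $m'$ lower limits miss. Let $m\to\infty$ and then $D\to\infty$.
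\end{proof}

\section{Technical lemmas}

The first lemma bounds the excess of an exceedance count over an envelope. Its right-hand side involves only the probabilities that the count is unusually large at less extreme thresholds. Ordinary exceedances make no contribution, which allows us to sum the bound over arbitrarily many stages of a step-up test. In both lemmas, $s$ may range over any fixed subset of the coordinates.

\begin{lemma}[Excess counts on a convex set]\label{lem:excess}
Let $\pi_s\in(0,1]$ and $V(l)=\#\{s:\Q(\eps_s)<2^{-l}\pi_s\}$. Let $r_1\ge\dots\ge r_n\ge0$, and let $K$ be a closed convex set with $P(K)>0$ on which $V(1)\le r_1$. Then
\[
\E\bigl[(V(n)-r_n)_+;K\bigr]\le\sum_{l=1}^{n-1}2^{l-n}\,r_l\,P\bigl(V(l)>r_{l+1}\mid K\bigr).
\]
\end{lemma}

\begin{proof}
Label the coordinates so that $\pi_1\ge\pi_2\ge\cdots$. For $l\ge1$ put
\[
w_{s,l}=\Q^{-1}(2^{-l}\pi_s)=\Lambda^{-1}(l\log2-\log\pi_s),\qquad t_{s,l}=w_{s,l+1}-w_{s,l}.
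\]
Since $\Lambda^{-1}$ is concave, $t_{h,l}\ge t_{s,l}$ for $h\le s$. Define $W_s(l)=\#\{h\le s:\eps_h>w_{h,l}\}$ and the events
\begin{align*}
A_{s,l}&=K\cap\{\eps_s>w_{s,l},\ W_s(l)>r_l\},\\
D_{s,l}&=K\cap\{\eps_s>w_{s,l},\ r_{l+1}<W_s(l)\le r_l\}.
\end{align*}
Moving $G$ by less than $t_{s,l}$ changes each $\eps_h$ by less than $t_{s,l}$. Every $h\le s$ with $\eps_h>w_{h,l+1}$ before the move therefore has $\eps_h>w_{h,l}$ after it. It follows that
\begin{equation}\label{eq:inclusion}
K\cap(A_{s,l+1})^{t_{s,l}}\subseteq A_{s,l}\cup D_{s,l}.
\end{equation}

Fix $s$, and write $f_l=2^{-l}\pi_s$ and $a_l=\min\{1,P(A_{s,l}\mid K)/f_l\}$. Note that $\Psi_{t_{s,l}}(f_{l+1})=f_l$. By \eqref{eq:inclusion}, \eqref{eq:iso} and concavity,
\[
P(A_{s,l}\mid K)+P(D_{s,l}\mid K)\ge\Psi_{t_{s,l}}(a_{l+1}f_{l+1})\ge a_{l+1}f_l.
\]
Hence $a_{l+1}\le a_l+P(D_{s,l}\mid K)/f_l$. This follows from the display if $a_l<1$ and is trivial if $a_l=1$. We have $a_1=0$ by assumption. We also have $a_n\ge P(A_{s,n})/f_n$, because $P(A_{s,n})$ is bounded by both $f_n$ and $P(A_{s,n}\mid K)$. Telescoping gives
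\begin{equation}\label{eq:telescope}
P(A_{s,n})\le\sum_{l=1}^{n-1}2^{l-n}P(D_{s,l}\mid K).
\end{equation}

As $s$ runs through the coordinates with $\eps_s>w_{s,l}$, the count $W_s(l)$ takes each of the values $1,\dots,V(l)$ once. Consequently,
\[
\sum_s\mathbf 1_{A_{s,n}}\ge(V(n)-r_n)_+\mathbf 1_K,\qquad
\sum_s\mathbf 1_{D_{s,l}}\le r_l\,\mathbf 1\{V(l)>r_{l+1}\}.
\]
Summing \eqref{eq:telescope} over $s$ proves the lemma.
\end{proof}

\begin{lemma}[Maximal inequality for step-up stopping]\label{lem:max}
Let $\pi_{s,j}\in(0,1]$ satisfy $\pi_{s,j}\le\pi_{s,j+1}\le2\pi_{s,j}$ for $j\ge0$, and put
\[
V_j(l)=\#\{s:\Q(\eps_s)<2^{-l}\pi_{s,j}\}.
\]
Let $I\ge0$ be any random integer such that almost surely $V_j(0)\le2^j$ for all $j\ge I$. Then, for every integer $L\ge1$,
\[
\E\min\{1,2^{-I}V_I(L)\}\le CL^42^{-L}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: convex stopping sets.} Put $\lambda=L+1$ and, for $j\ge0$,
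\[
Z_j=\sum_s\left(\log_2\frac{\pi_{s,j}}{\Q(\eps_s)}\right)_+,\qquad
K_j=\{Z_i\le\lambda2^i\text{ for all }i>j\}.
\]
Each $Z_j$ is a finite convex function of $G$, so the sets $K_j$ are closed and convex. They increase with $j$. Moreover,
\begin{equation}\label{eq:sandwich}
V_j(1)\le Z_j\le\sum_{l\ge0}V_j(l),\qquad Z_j\le Z_{j+1}.
\end{equation}
Since $\sup_jZ_j<\infty$, the index $\tau=\min\{j\ge0:G\in K_j\}$ is finite, and $K_j=\{\tau\le j\}$.

Let $M_n=\sup_{j\ge\tau}2^{-j}V_j(n)$. We claim that
\begin{equation}\label{eq:path}
\min\{1,2^{-I}V_I(L)\}\le\sum_{n\ge L}M_n.
\end{equation}
This is immediate if $I\ge\tau$. If $I<\tau$, then $\tau\ge1$ and $V_\tau(0)\le2^\tau$. The definition of $\tau$ and \eqref{eq:sandwich} give
\[
(L+1)2^\tau<Z_\tau\le L2^\tau+\sum_{n\ge L}V_\tau(n),
\]
so the right-hand side of \eqref{eq:path} exceeds one.

\emph{Step 2: a large count forces stopping.} Set $r_{j,l}=4\lambda2^{j-l}$. On $K_j$ we have $V_j(1)\le Z_{j+1}\le r_{j,1}$, so Lemma~\ref{lem:excess} applies whenever $P(K_j)>0$. For $l\ge1$,
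\begin{equation}\label{eq:forces}
V_j(l)>r_{j,l+1}\quad\Longrightarrow\quad\tau>j-l.
\end{equation}
If $j<l$, there is nothing to prove. Otherwise $2^{-l}\pi_{s,j}\le2^{-1}\pi_{s,j-l+1}$, and hence
\[
Z_{j-l+1}\ge V_{j-l+1}(1)\ge V_j(l)>\lambda2^{j-l+1},
\]
which shows that $G\notin K_{j-l}$.

\emph{Step 3: summation over stages.} Write $F_j=P(\tau\le j)$, which is zero for $j<0$, and let $j_0$ be the smallest $j$ with $F_j\ge2^{-L}$. For $j\ge j_0$ and $l<n$, \eqref{eq:forces} gives $P(V_j(l)>r_{j,l+1}\mid K_j)\le1-F_{j-n}/F_j$. By Lemma~\ref{lem:excess},
\[
2^{-j}\,\E\bigl[(V_j(n)-r_{j,n})_+;K_j\bigr]\le4\lambda n2^{-n}\left(1-\frac{F_{j-n}}{F_j}\right).
\]
The last factor is summable. Using $1-x\le\log(1/x)$ and telescoping,
\[
\sum_{j\ge j_0}\left(1-\frac{F_{j-n}}{F_j}\right)
\le n+\sum_{j\ge j_0+n}\log\frac{F_j}{F_{j-n}}
\le n+n\log\frac1{F_{j_0}}\le n\lambda.
\]
On the event $\tau\ge j_0$,
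\[
M_n\le4\lambda2^{-n}+\sum_{j\ge j_0}2^{-j}(V_j(n)-r_{j,n})_+\mathbf 1_{K_j}.
\]
Therefore $\E[M_n;\tau\ge j_0]\le4\lambda(1+\lambda n^2)2^{-n}$. Since $P(\tau<j_0)<2^{-L}$, inequality \eqref{eq:path} yields
\[
\E\min\{1,2^{-I}V_I(L)\}\le2^{-L}+\sum_{n\ge L}4\lambda(1+\lambda n^2)2^{-n}\le CL^42^{-L}.\qedhere
\]
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Bakry, D. and M. Ledoux (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Inventiones Mathematicae} 123, 259--281.

Benjamini, Y. and Y. Hochberg (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{Journal of the Royal Statistical Society, Series B} 57, 289--300.

Benjamini, Y. and D. Yekutieli (2001). The control of the false discovery rate in multiple testing under dependency. \emph{Annals of Statistics} 29, 1165--1188.

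Benjamini, Y. and D. Yekutieli (2005). False discovery rate--adjusted multiple confidence intervals for selected parameters. \emph{Journal of the American Statistical Association} 100, 71--81.

Bobkov, S. G. (2003). Localization proof of the Bakry--Ledoux isoperimetric inequality and some applications. \emph{Theory of Probability and Its Applications} 47, 308--314.

Dzemski, A., R. Okui and W. Wang (2025). Inference on effect size after multiple hypothesis testing. arXiv preprint.

Ellis, J. L., J. Pecanka and J. J. Goeman (2020). Gaining power in multiple testing of interval hypotheses via conditionalization. \emph{Biostatistics} 21, e65--e79.

Fithian, W., D. Sun and J. Taylor (2017). Optimal inference after model selection. arXiv:1410.2597.

Hochberg, Y. (1988). A sharper Bonferroni procedure for multiple tests of significance. \emph{Biometrika} 75, 800--802.

Holm, S. (1979). A simple sequentially rejective multiple test procedure. \emph{Scandinavian Journal of Statistics} 6, 65--70.

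Lee, J. D., D. L. Sun, Y. Sun and J. E. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Annals of Statistics} 44, 907--927.

Lei, L. (2026). How much can Gaussian dependence inflate the Benjamini--Hochberg procedure's FDR? arXiv:2607.14812.

Reid, S., J. Taylor and R. Tibshirani (2017). Post-selection point and interval estimation of signal sizes in Gaussian samples. \emph{Canadian Journal of Statistics} 45, 128--148.

Rosenblatt, J. D. and Y. Benjamini (2014). Selective correlations; not voodoo. \emph{NeuroImage} 103, 401--410.

Shi, K. and R. F. Barber (2026). Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403.

Su, W. J. (2018). The FDR-linking theorem. arXiv:1812.08965.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini--Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Weinstein, A., W. Fithian and Y. Benjamini (2013). Selection adjusted confidence intervals with more power to determine the sign. \emph{Journal of the American Statistical Association} 108, 165--176.

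Zhong, H. and R. L. Prentice (2008). Bias-reduced estimators and confidence intervals for odds ratios in genome-wide association studies. \emph{Biostatistics} 9, 621--634.

Zrnic, T. and W. Fithian (2024). Locally simultaneous inference. \emph{Annals of Statistics} 52, 1227--1253.

\endgroup
\end{document}
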